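# When can overparameterisation replace reparameterisation? The case of scalar latent variables

Claude

*Autonomous unpublished manuscript*

## Summary

Meng & van Dyk (1999) asked whether marginal augmentation, which overparameterises a model, can always achieve what conditional augmentation, which reparameterises it, can. We answer this question for $n$ scalar latent variables from an analytic family $F_\theta$ with compact parameter space, when the working parameter has bounded dimension, has a proper or Haar prior, and applies one increasing map to all the latent variables. Marginal augmentation can match the noncentred parameterisation for every posterior if and only if $F_\theta$ is a transformation model, and then three working parameters suffice. The failure is severe for the gamma mixing distribution of the $t$ model with unknown degrees of freedom. For some $c>0$ depending on the dimension, every such scheme has spectral gap at most $n^{-c}$, provided the latent variables resemble a sample from $F_\theta$ and the posterior density of $\theta$ is at most $n^c$. This happens even where a reparameterisation gives independent draws. For regular one-parameter families on a compact interval, with latent variables that remain a random sample given $\theta$ and the data, $O(\log n)$ working parameters give a gap of order at least $(\log n)^{-4}$.

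*Some key words:* Conditional augmentation; Data augmentation; Lie group; Marginal augmentation; Noncentred parameterisation; Rate of convergence; Working parameter.

## 1. Introduction and overview

The data augmentation algorithm (Tanner & Wong, 1987) is slow when the missing data say much more about the parameter $\theta$ than the observed data do. Meng & van Dyk (1999) studied two remedies. Conditional augmentation transforms the missing data by a map that depends on $\theta$. Its best-known instance is now the noncentred parameterisation (Papaspiliopoulos, Roberts & Sköld, 2007). Marginal augmentation transforms them by a map that depends only on a random working parameter $\alpha$, which is then integrated out. Meng & van Dyk found the two equally fast in their example, and closed by asking whether the second can always do as well as the first.

Later optimality theory has taken a group of transformations as given. Liu & Wu (1999) and Hobert & Marchev (2008) showed that the Haar prior on the group is at least as good as any proper working prior. Khare & Hobert (2011) compared the resulting algorithm with the original one eigenvalue by eigenvalue. Yu & Meng (2011) showed that, under group conditions, interweaving the centred and noncentred schemes reproduces the Haar algorithm. Van Dyk & Meng (2010) remarked that conditional augmentation can be superior when its map depends on $\theta$. We know of no result that rules out a better choice of working parameter, or that shows a group to be necessary.

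This paper gives such results. Some restriction is needed for the question to have content. Shifting each of $n$ variables in $(0,1)$ by its own uniform working parameter, modulo one, gives independent draws, but the update is then the original sampling problem. We consider scalar latent variables from an analytic family $F_\theta$, with $\theta$ in a compact set, and working parameters of finite dimension that apply the same increasing map to each variable. The maps need not be smooth or form a group, and both they and their prior may depend on $n$ and on the data. The prior may be proper or, for a group, Haar.

In § 3 we show that such a working parameter can always match noncentring exactly when $F_\theta$ is a transformation model. In § 4 we give a checkable condition on a one-parameter family under which every scheme of bounded dimension is polynomially slow, when the data are weakly informative about $\theta$. We verify it for the $\chi^2_\nu/\nu$ family, for which Hosszejni (2021) found noncentring beneficial empirically. We also show that, for regular families on a compact interval and conditionally independent latent variables, a logarithmic number of working parameters removes the polynomial loss.

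The lower bounds rest on one idea. The transformed latent variables reveal their distribution almost exactly. The algorithm can therefore move from $\theta$ to $\theta'$ only if the working map absorbs the quantile map $F_{\theta'}^{-1}\circ F_\theta$. A fast algorithm can do this repeatedly, so its working family must contain approximations to many long compositions of quantile maps. Outside transformation models there are too many of these for a family of fixed dimension.

## 2. Augmentation schemes for scalar latent variables

### 2·1. *Theoretical background*

Let $\Theta\subset R^p$ be a compact box with nonempty interior, and let $I$ be an open interval. For $\theta$ in a neighbourhood of $\Theta$, let $F_\theta$ be a distribution function that maps $I$ onto $(0,1)$, is jointly analytic in $\theta$ and its argument, and has density $f_\theta>0$. The missing data are $z=(z_1,\ldots,z_n)\in I^n$, with empirical distribution function $\hat F$.

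Unless stated otherwise, probabilities are conditional on the observed data. The posterior of $(\theta,z)$ has a density, which may change arbitrarily with $n$, and $\pi(\theta)$ is its $\theta$ margin. Fix $0<b<\tfrac12$ and put $\varepsilon=n^{-b}$. Our lower bounds use the following condition.

*Condition* 1. We have $\mathrm{pr}\{\sup_x|\hat F(x)-F_\theta(x)|>\varepsilon\}\leqslant\varepsilon$.

This asks very little of the likelihood. Suppose that a priori the $z_i$ are independent draws from $F_\theta$. The event in Condition 1 then has prior probability at most $2\exp(-2n\varepsilon^2)$ (Massart, 1990). By Markov's inequality, the condition fails only on a set of data with prior predictive probability at most $2\varepsilon^{-1}\exp(-2n\varepsilon^2)$.

The rate $\lambda$ of a chain for $\theta$ is the norm of its transition operator on the mean-zero functions in $L^2(\pi)$, and $1-\lambda$ is its spectral gap. For the data augmentation algorithm with augmented data $Y$,

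$$\lambda=\sup_\phi\frac{\mathrm{var}[E\{\phi(\theta)\mid Y\}]}{\mathrm{var}\{\phi(\theta)\}}=1-\inf_\phi\frac{E[\mathrm{var}\{\phi(\theta)\mid Y\}]}{\mathrm{var}\{\phi(\theta)\}}\tag{2·1}$$

(Liu, Wong & Kong, 1994). Noncentring is the conditional augmentation $Y=(F_\theta(z_1),\ldots,F_\theta(z_n))$, and we write $\lambda^{\rm NC}$ for its rate. If the posterior of $(\theta,z)$ is within a factor $B$ of the prior just described, then $1-\lambda^{\rm NC}\geqslant B^{-2}$, because both terms of the last ratio in (2·1) are minimum mean squared errors. By *the independent case* we mean that the $z_i$ are independent draws from $F_\theta$ given $\theta$ and the data. Then $\lambda^{\rm NC}=0$, and Condition 1 holds for large $n$.

Our running example is the gamma family

$$f_\theta(z)=\theta^\theta z^{\theta-1}e^{-\theta z}/\Gamma(\theta),\qquad \Theta\subset(0,\infty).\tag{2·2}$$

With $\theta=\nu/2$, this is the law of $\chi^2_\nu/\nu$. For a concrete posterior, take counts $x_i\sim\mathrm{Poisson}(z_i/\sqrt M)$ for $i=1,\ldots,M$, and a uniform prior on $\Theta$. Suppose that $\sum x_i=O(\sqrt M)$ and $\sum x_i(x_i-1)=O(1)$, as holds in probability under the model. The likelihood is proportional to

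$$\Big(1+\frac1{\theta\sqrt M}\Big)^{-M\theta-\sum x_i}\ \prod_i\prod_{0\leqslant l<x_i}\Big(1+\frac l\theta\Big).$$

Its logarithm is $-\sqrt M+O(1)$ uniformly in $\theta$, so $\pi$ is bounded above and away from zero. Given $\theta$, the latent variables of the $n\sim M$ units with zero counts are independent gamma variables with shape $\theta$ and rate $\theta+M^{-1/2}$. They satisfy Condition 1 for large $M$. Transforming each latent variable by its conditional posterior distribution function is a conditional augmentation with rate zero.

### 2·2. *Working parameters of finite dimension*

A *working family* is a measurable family $\{\mathscr D_\alpha\}$ of increasing bijections of $I$, each applied to $z$ coordinatewise. We write $\mathscr E_\alpha=\mathscr D_\alpha^{-1}$. The family has *dimension at most $k$* if, for every $N$ and all pairs $(s_1,y_1),\ldots,(s_N,y_N)$, the vector of indicators of the inequalities $\mathscr D_\alpha(s_i)\leqslant y_i$ takes at most $(N+1)^k$ values as $\alpha$ varies.

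This holds whenever the Vapnik–Chervonenkis dimension is at most $k$ (Sauer, 1972), for example when $\mathscr D_\alpha$ or $\mathscr E_\alpha$ is affine in $\alpha\in R^k$. Any family defined by a fixed formula in finitely many real parameters, using arithmetic operations, exponentials and logarithms, has finite dimension (Laskowski, 1992; Wilkie, 1996).

We consider two kinds of scheme.

*Scheme* [P]. The working parameter has a proper distribution, and we run the data augmentation algorithm with $Y=\mathscr D_\alpha(z)$.

*Scheme* [G]. The working family is a group. We draw $z$ given $\theta$, move to $z'=g(z)$ for a random group element $g$, and draw $\theta'$ given $z'$. The law of $g$ given $z$ is such that the move preserves the posterior of $z$.

In Scheme [P], marginal augmentation takes $\alpha$ independent of $(\theta,z)$, which is Scheme [1] of Meng & van Dyk (1999). Our proofs also allow dependence, so we state assumptions in terms of the conditional density $\pi(\theta\mid\alpha)$. Under independence this is just $\pi(\theta)$. Scheme [G] includes the Haar algorithm of Liu & Wu (1999) and Hobert & Marchev (2008), and for it we define $\pi(\theta\mid\alpha)=\pi(\theta)$.

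Below, $C$ denotes a constant that may change from line to line. It depends only on $F$, $\Theta$ and quantities that have been fixed, and never on $n$, the posterior or the scheme.

### 2·3. *What a working family must contain*

One stationary iteration defines a quadruple $(\alpha,\theta,\alpha',\theta')$. Under Scheme [P], let $(\alpha,\theta,z)$ and $(\alpha',\theta',z')$ be conditionally independent copies given $Y$. Under Scheme [G], fix any $\alpha$ and put $\mathscr D_{\alpha'}=\mathscr D_\alpha\circ g^{-1}$.

In both cases $\mathscr D_\alpha(z)=\mathscr D_{\alpha'}(z')$, and each of $(\theta,z)$ and $(\theta',z')$ has the posterior distribution. Apply Condition 1 twice to the empirical distribution function of this common vector. With probability at least $1-2\varepsilon$,

$$\sup_y|F_\theta\{\mathscr E_\alpha(y)\}-F_{\theta'}\{\mathscr E_{\alpha'}(y)\}|\leqslant2\varepsilon.\tag{2·3}$$

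We call a quadruple satisfying (2·3) a *link*. The definition of $\lambda$ also gives, for mean-zero $\phi$,

$$\|E\{\phi(\theta')\mid\alpha,\theta\}\|_2\leqslant\lambda^{1/2}\|\phi\|_2,\qquad E\{\phi(\theta)-\phi(\theta')\}^2\geqslant2(1-\lambda)\|\phi\|_2^2.\tag{2·4}$$

Statements (2·3) and (2·4) remain true if the model has further parameters, or further missing data on which the working parameter acts in any way. So do all our lower bounds. In the running example, only the units with zero counts need share a map.

Put $h_{\theta,\theta'}=F_{\theta'}^{-1}\circ F_\theta$. To $\vartheta=(\theta_1,\theta_1',\ldots,\theta_m,\theta_m')\in\Theta^{2m}$ attach the *word*

$$w_\vartheta=h_{\theta_m,\theta_m'}\circ\cdots\circ h_{\theta_1,\theta_1'}.$$

Let $w_j$ be the composition of the $j$ maps applied first, with $w_0$ the identity. Say that $\vartheta$ is *reachable* from $\alpha_0$ if there are $\alpha_1,\ldots,\alpha_m$ such that each $(\alpha_{j-1},\theta_j,\alpha_j,\theta_j')$ is a link.

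**Lemma 1.** *Fix $m$, $k$ and a compact interval $J\subset I$. For all sufficiently small $\varepsilon$, every working family of dimension at most $k$ and every $\alpha_0$, the words $w_\vartheta$ with $\vartheta$ reachable from $\alpha_0$ are covered by $C\varepsilon^{-2k}$ closed balls of radius $C\varepsilon$ in the supremum norm on $J$.*

*Proof.* On compact subsets of their domains, $F_\theta$ and $F_\theta^{-1}$ are Lipschitz uniformly in $\theta$. By (2·3) and induction on the number of links,

$$\sup_{x\in J}|\mathscr E_{\alpha_m}\{\mathscr D_{\alpha_0}(x)\}-w_\vartheta(x)|\leqslant C\varepsilon,$$

and both terms lie in a fixed compact interval $J'\subset I$. Take grids $\{x_i\}$ of $J$ and $\{s_l\}$ of $J'$ with spacing $\varepsilon$. The $O(\varepsilon^{-2})$ inequalities $\mathscr D_{\alpha_m}(s_l)\leqslant\mathscr D_{\alpha_0}(x_i)$ have at most $C\varepsilon^{-2k}$ possible patterns. A pattern determines every $\mathscr E_{\alpha_m}\{\mathscr D_{\alpha_0}(x_i)\}$ to within $\varepsilon$. Since words are uniformly Lipschitz on $J$, it determines $w_\vartheta$ on $J$ to within $C\varepsilon$. □

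## 3. The necessity of a group

### 3·1. *Transformation models*

We call $F_\theta$ a *transformation model* if all the maps $h_{\theta,\theta'}$ belong to one connected Lie group $G$ that acts analytically and faithfully on $I$. Examples are subfamilies of a location-scale family, after any fixed analytic change of variable. This half of the classification follows readily from known results.

**Theorem 1.** *In a transformation model, $G$ has at most three parameters and is a working family of finite dimension. For every $n\geqslant3$ and every posterior, the Haar algorithm for $G$ has rate $\lambda\leqslant\lambda^{\rm NC}$.*

*Proof.* We may assume $G$ is nontrivial. By analyticity its common fixed points are isolated, and it acts faithfully and transitively on each complementary interval. Lie's classification (Ghys, 2001, § 4) says that such an action is conjugate, by a monotone map, to the standard action on $R$ of one of three groups: the translations, the increasing affine maps, or the universal cover of $PSL(2,R)$. These have one, two and three parameters.

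An inequality $g(s)\leqslant y$ is therefore either free of $g$ or a comparison of $g(x)$ with $x'$ in the standard action. For the first two groups, this is a linear inequality in the parameters. For the third, identify the projective line with $R/Z$, and write $g=g_0+j$ with $j$ an integer and $g_0(0)\in[0,1)$. Since $|g_0(x)-x|<2$, a comparison depends on $g_0$ for at most five values of $j$. For each of these it is a semialgebraic condition of bounded complexity on the matrix of $g_0$. Thus $N$ comparisons have polynomially many patterns, and the dimension is finite.

For $n\geqslant3$, the group acts freely and properly on $I^n$ outside an invariant null set. The Haar step then draws $z'$ from the posterior given the orbit of $z$ (Liu & Wu, 1999; Hobert & Marchev, 2008). Its rate is therefore (2·1) with $Y$ equal to the orbit. For fixed $\theta_0$, the vector $F_{\theta_0}^{-1}\{F_\theta(z)\}=h_{\theta,\theta_0}(z)$ lies in this orbit. Hence the orbit is a function of the noncentred data, and (2·1) gives $\lambda\leqslant\lambda^{\rm NC}$. □

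The last argument applies to any conditional augmentation whose maps lie in $G$. In the example of Meng & van Dyk (1999) they are rescalings, which explains why marginal augmentation did as well there.

### 3·2. *The converse*

Outside transformation models, a word of any length retains information about each $\theta_j$ that went into it.

**Lemma 2.** *Suppose $F_\theta$ is not a transformation model, and fix $m$. There are a closed box $\mathscr R\subset\Theta^{2m}$ of positive volume, a compact interval $J$, indices $a_1,\ldots,a_m$ and a constant $C$ with the following property. If $\vartheta,\tilde\vartheta\in\mathscr R$ have the same first $j-1$ pairs, and $\theta_j,\tilde\theta_j$ differ only in coordinate $a_j$, then*

$$|\theta_j-\tilde\theta_j|\leqslant C\sup_J|w_\vartheta-w_{\tilde\vartheta}|.$$

*Proof.* Define vector fields on $(0,1)$ by $V_{\theta,a}=(\partial F_\theta/\partial\theta_a)\circ F_\theta^{-1}$. Fix $j$ and write $w_\vartheta=W_\gamma\circ F_{\theta_j}\circ w_{j-1}$, where $\gamma=(\theta_j',\theta_{j+1},\ldots,\theta_m')$ and $W_\gamma$ is a diffeomorphism from $(0,1)$ onto $I$. Let $T(\gamma)$ be the span of the functions $(\partial W_\gamma/\partial\gamma_l)/W_\gamma'$, and let $r$ be its largest dimension. We claim that, for some $a$, $\theta$ and $\gamma$,

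$$\dim\mathrm{span}\{T(\gamma),V_{\theta,a}\}=r+1.\tag{3·1}$$

Suppose not. Take an open set of $\gamma$'s on which $r$ of the derivatives $\partial W_\gamma/\partial\gamma_l$, evaluated at $r$ fixed points, form a nonsingular matrix. Let $\mathfrak h$ be the space of analytic fields $V$ on $(0,1)$ for which there is an analytic vector field $X_V$ on this open set with

$$X_VW_\gamma=VW_\gamma'.$$

Then $\mathfrak h\subset T(\gamma)$, so $\mathfrak h$ is finite-dimensional. Since (3·1) fails, every $V_{\theta,a}$ lies in $T(\gamma)$, and hence in $\mathfrak h$ by Cramer's rule. Moreover,

$$[X_V,X_{\tilde V}]W=\tilde V(VW')'-V(\tilde VW')'=(\tilde VV'-V\tilde V')W',$$

so $\mathfrak h$ is a Lie algebra.

Each $V\in\mathfrak h$ is complete. To see this, let $\gamma(t)$, for $|t|<t_0$, be an integral curve of $X_V$. The diffeomorphisms $\chi_t=W_{\gamma(t)}^{-1}\circ W_{\gamma(0)}$ satisfy $\partial_t\chi_t=-V\circ\chi_t$. Thus integral curves of $V$ exist for the same time $t_0$ from every starting point, and so for all time.

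A finite-dimensional Lie algebra of complete analytic fields generates a connected Lie group of analytic diffeomorphisms (Palais, 1957). Along a segment $\theta(t)$ starting at a fixed $\theta_0$, the maps $F_{\theta(t)}\circ F_{\theta_0}^{-1}$ form the flow of the time-dependent field $\sum_a\dot\theta_aV_{\theta(t),a}\in\mathfrak h$. They therefore lie in this group. Conjugating by $F_{\theta_0}$ shows that $F_\theta$ is a transformation model. This contradiction proves (3·1).

Let $a_j$ be an index for which (3·1) holds. By analyticity, it holds on an open dense set of $(\theta,\gamma)$. Choose an interior point $\vartheta^\circ$ at which it holds, with $\theta=\theta_j$, for every $j$. Choose finitely many points of $I$ such that evaluating $w_\vartheta$ at them preserves all these linear independences at $\vartheta^\circ$. Let $J$ contain the points, and let $\mathbf w(\vartheta)$ be the vector of values.

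Fix $j$ again. Let $t$ be coordinate $a_j$ of $\theta_j$, and let $\zeta$ collect the coordinates of $\vartheta$ other than $t$ and $\gamma$. Near $\vartheta^\circ$, the map $\mathbf w$ has constant rank $r$ in $\gamma$, and rank $r+1$ in $(t,\gamma)$. By the constant rank theorem, $\mathbf w=\Phi(\zeta,t,\xi)$ locally, where $\xi$ consists of $r$ components of $\mathbf w$ and $\Phi$ is an immersion in $(t,\xi)$. On a small neighbourhood this gives

$$|\Phi(\zeta,t,\xi)-\Phi(\zeta,\tilde t,\tilde\xi)|\geqslant|t-\tilde t|/C.$$

A sufficiently small box about $\vartheta^\circ$ serves for all $j$. □

**Theorem 2.** *Suppose $F_\theta$ is not a transformation model, and fix $k$ and $B$. There are $c>0$ and $n_0$ such that, for $n\geqslant n_0$ and every posterior satisfying Condition 1, every Scheme [P] or [G] of dimension at most $k$ with $B^{-1}\leqslant\pi(\theta\mid\alpha)\leqslant B$ on $\Theta$ has $\lambda\geqslant c$.*

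*Proof.* Take $m=2k+1$, and take $\mathscr R=\prod_j(R_j\times R_j')$ and $J$ from Lemma 2. We construct an auxiliary chain. Draw $\alpha_0$ from the law of $\alpha$. Given the history up to $\alpha_{j-1}$, draw $(\theta_j,\alpha_j,\theta_j')$ from the law of $(\theta,\alpha',\theta')$ given $\alpha=\alpha_{j-1}$. Under Scheme [P] every step has the law of the quadruple in § 2·3. Under Scheme [G] the steps use independent copies of $(\theta,g,\theta')$. This chain differs from the sampler in that $\theta_j$ is drawn afresh, from $\pi(\cdot\mid\alpha_{j-1})$.

Let $q_j$ be the probability that the first $j$ pairs fall in their boxes. Applying the first inequality in (2·4) to the centred indicator of $R_j'$ gives

$$q_j\geqslant B^{-2}|R_j|\,|R_j'|\,q_{j-1}-\lambda^{1/2},$$

where $|\cdot|$ denotes volume. The factor multiplying $q_{j-1}$ is at most one, so

$$\mathrm{pr}(\vartheta\in\mathscr R)\geqslant B^{-2m}|\mathscr R|-m\lambda^{1/2}.\tag{3·2}$$

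For an upper bound, condition on $\alpha_0$ and fix one of the balls in Lemma 1. Let $K$ be the compact set of $\vartheta\in\mathscr R$ whose words lie in this ball. Given the first $j-1$ pairs, consider the set of $\theta_j$ that can be completed to a point of $K$. By Lemma 2, its sections in direction $a_j$ have diameter at most $C\varepsilon$, so its conditional probability is at most $C\varepsilon$. Successive conditioning gives $\mathrm{pr}(\vartheta\in K\mid\alpha_0)\leqslant C\varepsilon^m$.

Since $\vartheta$ is reachable from $\alpha_0$ with probability at least $1-2m\varepsilon$, summing over the balls gives

$$\mathrm{pr}(\vartheta\in\mathscr R)\leqslant2m\varepsilon+C\varepsilon^{m-2k}\leqslant C\varepsilon.$$

With (3·2), this yields $\lambda^{1/2}\geqslant B^{-2m}|\mathscr R|/(2m)$ for large $n$. □

**Corollary 1.** *Consider Schemes [G], and Schemes [P] with $\alpha$ independent of $(\theta,z)$. The following are equivalent.*

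(i) *The family $F_\theta$ is a transformation model.*

(ii) *There is a $k$ such that, for every $n\geqslant3$ and every posterior, some scheme of dimension at most $k$ has $\lambda\leqslant\lambda^{\rm NC}$.*

(iii) *In the independent case with $\pi$ uniform, some sequence of schemes of bounded dimension has $\lambda\to0$ as $n\to\infty$.*

*Proof.* Theorem 1 shows that (i) implies (ii). Since $\lambda^{\rm NC}=0$ in the independent case, (ii) implies (iii). Theorem 2 shows that (iii) implies (i). □

## 4. The size of the failure

### 4·1. *Polynomially slow convergence*

Theorem 2 keeps the rate away from zero. We now give a condition under which it tends to one. Throughout this section $p=1$. Define

$$v_{\theta,\theta'}(z)=\frac{\dot F_{\theta'}\{h_{\theta,\theta'}(z)\}}{f_\theta(z)},\qquad \dot F_\theta=\frac{\partial F_\theta}{\partial\theta}.$$

Writing $h=h_{\theta,\theta'}$, we have $\partial h/\partial\theta=h'v_{\theta,\theta}$ and $\partial h/\partial\theta'=-h'v_{\theta,\theta'}$.

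*Condition* 2. For every finite-dimensional space $U$ of functions on $I$, only finitely many $\theta\in\Theta$ admit a $\theta'\in\Theta\setminus\{\theta\}$ such that a nontrivial linear combination of $v_{\theta,\theta}$ and $v_{\theta,\theta'}$ lies in $U$.

By the chain rule, the derivatives of $w_\vartheta$ in $\theta_j$ and $\theta_j'$, divided by $w_\vartheta'$, are

$$\frac{v_{\theta_j,\theta_j}\circ w_{j-1}}{w_{j-1}'},\qquad-\frac{v_{\theta_j,\theta_j'}\circ w_{j-1}}{w_{j-1}'}.\tag{4·1}$$

Fix a compact interval $J\subset I$ of positive length. Let $\Delta_j$ be the Gram determinant in $L^2(J)$ of the $2j$ functions (4·1) with indices $1,\ldots,j$, and let $\Delta_0=1$. Then $\Delta_j$ is an analytic function of the first $j$ pairs. It is positive exactly when these $2j$ functions are linearly independent on $I$.

**Lemma 3.** *Assume Condition 2 and fix $m$. There are $N$ and $d\geqslant1$ such that the following holds for all sufficiently small $\tau$ and all $j\leqslant m$. If the first $j-1$ pairs satisfy $\Delta_{j-1}\geqslant\tau$, then, outside a set of $\theta_j$ of length at most $N\tau$, we have $\Delta_j\geqslant\tau^d$ for every $\theta_j'$ with $|\theta_j'-\theta_j|\geqslant\tau$.*

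*Proof.* We use two facts about sets and functions defined from analytic functions on compact boxes by inequalities and quantifiers, that is, definable in the structure $R_{\rm an}$ (van den Dries & Miller, 1996). First, a positive definable function of $\tau>0$ exceeds some power of $\tau$ near zero. Secondly, the members of a definable family of subsets of $R$ have boundedly many connected components.

Write $P$ for the first $j-1$ pairs, and let $\mu(P,\theta_j,\tau)$ be the minimum of $\Delta_j$ over $|\theta_j'-\theta_j|\geqslant\tau$. This is lower semicontinuous in $(P,\theta_j)$. Suppose $\Delta_{j-1}>0$, and apply Condition 2 to the span of the functions $(\xi w_{j-1}')\circ w_{j-1}^{-1}$, where $\xi$ runs over the earlier functions (4·1). It shows that $\mu>0$ for all but finitely many $\theta_j$.

It follows that $\sup_{0\leqslant s\leqslant\tau}\mu(P,t+s,\tau)$ is positive and lower semicontinuous on the compact set of $(P,t)$ with $\Delta_{j-1}\geqslant\tau$ and $[t,t+\tau]\subset\Theta$. Its minimum is a positive definable function of $\tau$, and so exceeds $\tau^d$ for some $d$ and all small $\tau$. The set $\{\theta_j:\mu<\tau^d\}$ thus contains no closed interval of length $\tau$. It has at most $N$ components, which proves the lemma. □

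**Theorem 3.** *Assume $p=1$ and Condition 2, and fix $k$. There are $c>0$ and $n_0$ such that, for $n\geqslant n_0$ and every posterior satisfying Condition 1, every Scheme [P] or [G] of dimension at most $k$ with $\pi(\theta\mid\alpha)\leqslant n^c$ has*

$$1-\lambda\leqslant n^{-c}.$$

*Proof.* Let $m=2k+1$, and take $N$ and $d$ from Lemma 3. Choose $0<c<b/(8m+30md^m)$ and put $\eta=n^{-2c}$. Suppose that $1-\lambda>n^{-c}$.

*Step* 1. We first isolate the iterations that move. A density bounded by $n^c$ has variance at least $\eta/12$. By (2·4), $E(\theta-\theta')^2\geqslant\eta^{3/2}/6$, and so $\mathrm{pr}(|\theta-\theta'|\geqslant\eta)\geqslant2\eta^2$ for large $n$. Let $A$ be the event that $|\theta-\theta'|\geqslant\eta$ and the quadruple is a link. Since $4c<b$, we have $\mathrm{pr}(A)\geqslant\eta^2$ for large $n$.

Call $\alpha$ *good* if $\mathrm{pr}(A\mid\alpha)\geqslant\eta^3$. Given $A$, the probability that $\alpha$ is not good is at most $\eta^3/\mathrm{pr}(A)\leqslant\eta$. Given $A$ and a good $\alpha$, the density of $\theta$ is at most $n^c\eta^{-3}\leqslant\eta^{-4}$.

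*Step* 2. Run the auxiliary chain of Theorem 2, with the law of the quadruple replaced by its law given $A$. Under Scheme [P], both the original law and $A$ are unchanged by exchanging $(\alpha,\theta)$ with $(\alpha',\theta')$. Every $\alpha_j$ therefore has the law of $\alpha$ given $A$. Under Scheme [G], the event $A$ does not involve $\alpha$, so every $\alpha$ is good. In both cases $\vartheta$ is reachable from $\alpha_0$, and $|\theta_j-\theta_j'|\geqslant\eta$ for all $j$.

Put $\tau_1=\eta^5$, $\tau_{j+1}=\tau_j^d$ and $\sigma=\tau_{m+1}=\eta^{5d^m}$. If $\alpha_{j-1}$ is good and $\Delta_{j-1}\geqslant\tau_j$, then Lemma 3 gives $\Delta_j\geqslant\tau_{j+1}$, except with conditional probability at most $N\tau_j\eta^{-4}\leqslant N\eta$. Let $H$ be the event that $\alpha_0,\ldots,\alpha_{m-1}$ are good and $\Delta_m\geqslant\sigma$. We have shown that

$$\mathrm{pr}(H)\geqslant1-m(N+1)\eta.\tag{4·2}$$

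*Step* 3. We now bound $\mathrm{pr}(H)$ from above. The map $\vartheta\mapsto w_\vartheta\in L^2(J)$ has bounded first and second derivatives, and $w_\vartheta'$ is bounded away from zero on $J$. Where $\Delta_m\geqslant\sigma$, the least singular value of its derivative is therefore at least $\sigma/C$. By Taylor's theorem, we can divide $\Theta^{2m}$ into $C\sigma^{-2m}$ cells such that

$$\|w_\vartheta-w_{\tilde\vartheta}\|_{L^2(J)}\geqslant\sigma|\vartheta-\tilde\vartheta|/C$$

whenever $\vartheta$ and $\tilde\vartheta$ share a cell and $\Delta_m(\vartheta)\geqslant\sigma$.

Condition on $\alpha_0$, and fix one cell and one ball from Lemma 1. The points of the cell that have $\Delta_m\geqslant\sigma$ and whose words lie in the ball are contained in a cube of side $C\varepsilon/\sigma$. By successive conditioning, the probability that $\alpha_0,\ldots,\alpha_{m-1}$ are good and $\vartheta$ lies in this cube is at most $(C\eta^{-4}\varepsilon/\sigma)^m$. Summing over cells and balls gives

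$$\mathrm{pr}(H)\leqslant C\varepsilon^{m-2k}\eta^{-4m}\sigma^{-3m}=Cn^{-b+c(8m+30md^m)}.$$

The right-hand side tends to zero, which contradicts (4·2) for large $n$. □

### 4·2. *Verifying Condition 2: The gamma example*

**Lemma 4.** *The family (2·2) satisfies Condition 2 on every compact interval $\Theta\subset(0,\infty)$.*

*Proof.* We expand $v_{\theta,\theta'}(z)$ as $z\to\infty$. We have $1-F_\theta=f_\theta S_\theta/\theta$, where

$$S_\theta(z)=\int_0^\infty\Big(1+\frac x{\theta z}\Big)^{\theta-1}e^{-x}\,dx\sim\sum_{N\geqslant0}s_N(\theta)z^{-N},\qquad s_N(\theta)=\frac{(\theta-1)\cdots(\theta-N)}{\theta^N}.$$

The integral shows that this asymptotic expansion may be differentiated in $\theta$. With $\kappa(\theta)=(\theta-1)\log\theta-\log\Gamma(\theta)$,

$$\log\{1-F_\theta(z)\}=-\theta z+(\theta-1)\log z+\kappa(\theta)+\log S_\theta(z).\tag{4·3}$$

Hence, with $h=h_{\theta,\theta'}(z)$,

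$$v_{\theta,\theta'}(z)=\frac{S_\theta(z)}\theta\Big\{h-\log h-\kappa'(\theta')-\frac{\dot S_{\theta'}(h)}{S_{\theta'}(h)}\Big\}.\tag{4·4}$$

Write $\theta'h=\theta z(1+x)$. Equating (4·3) at $(\theta,z)$ and at $(\theta',h)$ shows that $x\to0$ and

$$zx=\Lambda+\theta^{-1}\{(\theta'-1)\log(1+x)+\log S_{\theta'}(h)-\log S_\theta(z)\},\tag{4·5}$$

where

$$\Lambda=a\log z+\omega,\qquad a=\frac{\theta'}\theta-1,\qquad\omega=a\log\theta+\frac1\theta\log\frac{\Gamma(\theta)}{\Gamma(\theta')}.$$

Let $\mathscr S$ stand for any asymptotic power series in $\Lambda/z$ and $1/z$ whose coefficients are polynomials in $\theta$, $\theta'$ and their reciprocals. Iterating (4·5) gives $\log(1+x)=\log(1+\Lambda/z)+z^{-1}\mathscr S$, and then

$$h=\frac\theta{\theta'}(z+\Lambda)+\frac{\theta'-1}{\theta'}\log(1+\Lambda/z)+z^{-1}\mathscr S.$$

The expression in braces in (4·4) is thus $L(z)-\log(1+\Lambda/z)/\theta'+z^{-1}\mathscr S$, where $L$ is a linear combination of $z$, $\log z$ and $1$. Consequently

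$$v_{\theta,\theta'}(z)\sim\frac{S_\theta(z)L(z)}\theta+\sum_{N\geqslant1}z^{-N}P_N(\Lambda).\tag{4·6}$$

Here $P_N$ is a polynomial of degree $N$, with coefficients rational in $(\theta,\theta')$ and leading coefficient $(-1)^N/(N\theta\theta')$.

Let $c_{N,l}$ be the linear functional that extracts the coefficient of $z^{-N}(\log z)^l$. For $l\geqslant2$, it vanishes on $v_{\theta,\theta}$ and on the first term of (4·6).

Suppose Condition 2 fails. Then there are infinitely many distinct $\theta_i$, with $\theta_i'\ne\theta_i$, and nontrivial combinations $u_i=\beta_iv_{\theta_i,\theta_i}+\beta_i'v_{\theta_i,\theta_i'}$ spanning a finite-dimensional space. After passing to a subsequence and rescaling, one of three cases holds. In each we exhibit a matrix of coefficients of the $u_i$ with infinite rank, which is a contradiction. We use the fact that linearly independent analytic functions remain independent on any infinite subset of $\Theta$.

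*Case* 1: all $\beta_i=1$ and $\beta_i'=0$. By (4·4), $c_{N,1}(u_i)=-s_N(\theta_i)/\theta_i$. The functions $s_N(\theta)/\theta$ have poles of different orders at zero, so they are linearly independent.

*Case* 2: all $\beta_i'=1$, and the $a_i=\theta_i'/\theta_i-1$ are distinct. For $N\geqslant2$, we have $c_{N,N}(u_i)=(-a_i)^N/(N\theta_i\theta_i')$. This is a rescaled Vandermonde matrix with distinct nonzero nodes.

*Case* 3: all $\beta_i'=1$, and all $a_i$ equal some $a\ne0$. For $N\geqslant2$, we have $c_{N,2}(u_i)=a^2P_N''(\omega)/2$, evaluated at $\theta=\theta_i$ and $\theta'=(1+a)\theta_i$. This is a polynomial in $\omega(\theta)$ of exact degree $N-2$, with coefficients rational in $\theta$. A linear relation among these functions would make $\omega$ algebraic. But $\omega(\theta)-a\log\theta$ is meromorphic near zero, so $\omega$ has infinitely many branches and is not algebraic. □

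**Corollary 2.** *For the count data of § 2·1, a conditional augmentation gives independent draws. For each $k$ there is a $c>0$ such that, for all large $M$, every Scheme [G], and every Scheme [P] with an independent working parameter, that acts on the units with zero counts through a working family of dimension at most $k$ has spectral gap at most $M^{-c}$.*

*Proof.* Condition 1 and the boundedness of $\pi$ were verified in § 2·1, and $n\sim M$. Apply Lemma 4 and Theorem 3. □

Theorem 3 applies equally to $t$-distributed random effects with unknown $\nu$, under any likelihood for which Condition 1 and the bound on the posterior density hold.

### 4·3. *Letting the dimension grow*

The next result shows that the bound on the dimension cannot be dropped from Theorem 3, and that slow growth is enough.

**Theorem 4.** *Let $p=1$ and $I=(0,1)$. Suppose $F_\theta(z)$ extends analytically to a neighbourhood of $\Theta\times[0,1]$, with $f_\theta>0$ on $[0,1]$. In the independent case with $B^{-1}\leqslant\pi\leqslant B$, there is for all large $n$ a Scheme [P], with $\alpha$ independent of $(\theta,z)$, that has dimension at most $C\log n$ and*

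$$1-\lambda\geqslant C^{-1}(\log n)^{-4}.$$

*Proof.* The map $h=h_{\theta,\theta'}$ fixes $0$ and $1$, and is the identity when $\theta=\theta'$. If $|\theta-\theta'|\leqslant\delta$, we can therefore write $h(z)=z+z(1-z)q(z)$, with $q$ analytic and $|q|+|q'|\leqslant C\delta$ on a fixed open complex neighbourhood $\mathscr N$ of $[0,1]$.

Let $T_j$ be the Chebyshev polynomials, rescaled to $[0,1]$. Choose $\rho>1$ so that the closed Bernstein ellipse $\Omega$ with parameter $\rho$ lies in $\mathscr N$. On $\Omega$ we have $|T_j|\leqslant\rho^j$. An analytic function bounded by one on $\Omega$ has $j$th Chebyshev coefficient at most $2\rho^{-j}$ in modulus (Trefethen, 2013, Theorem 8.1).

Put $K=\lceil3\log n/\log\rho\rceil$, let $\alpha$ be uniform on $[-1,1]^K$, and define

$$\mathscr E_\alpha(y)=y+y(1-y)Q_\alpha(y),\qquad Q_\alpha=\frac sK\sum_{j=0}^{K-1}\alpha_j\rho^{-j}T_j.$$

For a small fixed $s>0$, we have $\mathscr E_\alpha'\geqslant\tfrac12$ on $[0,1]$ and $\mathscr E_\alpha(\Omega)\subset\mathscr N$. This working family has dimension at most $K$.

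Direct calculation gives $h\circ\mathscr E_\alpha=y+y(1-y)(Q_\alpha+R_\alpha)$, where

$$R_\alpha=\{1+(1-y)Q_\alpha\}(1-yQ_\alpha)\,(q\circ\mathscr E_\alpha).$$

On $\Omega$ we have $|R_\alpha|\leqslant C\delta$ and $|\partial R_\alpha/\partial\alpha_l|\leqslant C\delta/K$. Writing $R_\alpha=(s/K)\sum_{j\geqslant0}r_j(\alpha)\rho^{-j}T_j$, we obtain $|r_j|\leqslant C\delta K$ and $|\partial r_j/\partial\alpha_l|\leqslant C\delta$.

Take $\delta=c_0/K^2$ and $\Psi(\alpha)=\alpha+(r_0,\ldots,r_{K-1})$. For small $c_0$, the map $\Psi$ is one-to-one and its Jacobian lies between $e^{-Cc_0}$ and $e^{Cc_0}$. It sends all but a fraction $Cc_0$ of the cube into the cube. We can thus fix $c_0$ so that the laws of $\Psi(\alpha)$ and $\alpha$ are within $\tfrac14$ in total variation.

The terms with $j\geqslant K$ show that $h\circ\mathscr E_\alpha$ and $\mathscr E_{\Psi(\alpha)}$ differ by at most $CK^2\rho^{-K}\leqslant Cn^{-2}$ in $C^1[0,1]$. Given $(\alpha,\theta)$, the components of $Y$ are independent with distribution function $F_\theta\circ\mathscr E_\alpha=F_{\theta'}\circ h\circ\mathscr E_\alpha$. When $\Psi(\alpha)$ is in the cube, the laws of $Y$ given $(\alpha,\theta)$ and given $(\Psi(\alpha),\theta')$ are therefore within $C/n$ in total variation. For large $n$, it follows that the laws of $Y$ given $\theta$ and given $\theta'$ are within $\tfrac12$ whenever $|\theta-\theta'|\leqslant\delta$.

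Now take $\phi\in L^2(\pi)$, and put $\hat\phi(Y)=E\{\phi(\theta)\mid Y\}$ and $\ell(\theta)=E[\{\phi(\theta)-\hat\phi(Y)\}^2\mid\theta]$. Integrating over the common part of the two laws gives

$$\{\phi(\theta)-\phi(\theta')\}^2\leqslant4\ell(\theta)+4\ell(\theta')\qquad(|\theta-\theta'|\leqslant\delta).$$

Divide $\Theta$ into $L=O(1/\delta)$ equal intervals of length at most $\delta/2$. Join any two points of $\Theta$ through one uniformly chosen point in each intervening interval. The Cauchy–Schwarz inequality and averaging give

$$\{\phi(\theta)-\phi(\theta')\}^2\leqslant8L\Big\{\ell(\theta)+\ell(\theta')+\frac L{|\Theta|}\int_\Theta\ell\Big\}.$$

Integrating against $\pi(\theta)\pi(\theta')$ yields $\mathrm{var}(\phi)\leqslant CL^2E\{\mathrm{var}(\phi\mid Y)\}$. Since $L=O(K^2)$, the result follows from (2·1). □

Theorems 3 and 4 both apply to the mixture family $f_\theta(z)=1+\theta(2z-1)$ with $\Theta\subset(0,1)$. To check Condition 2, note that $v_{\theta,\theta}=(z^2-z)/f_\theta(z)$ has a pole at $z_\theta=(\theta-1)/(2\theta)$. The function $v_{\theta,\theta'}$ is a rational function plus a nonzero multiple of

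$$\{(1-\theta')^2+4\theta'F_\theta(z)\}^{1/2}/f_\theta(z).$$

For $\theta'\ne\theta$, the quadratic under the root has distinct zeros, because $(1-\theta)^2/\theta$ is strictly monotone on $(0,1)$. Their midpoint is $z_\theta$. A nontrivial combination therefore has either a pole at $z_\theta$ or two branch points with that midpoint. A finite-dimensional space of algebraic functions has only finitely many singular points, so Condition 2 holds.

For this family, in the setting of Theorem 4, the relaxation time $1/(1-\lambda)$ is at least a power of $n$ in every fixed dimension. It can be made $O\{(\log n)^4\}$ in dimension $O(\log n)$.

## 5. Discussion

### 5·1. *Connections with some other results*

The rank argument in Lemma 2 is of the kind used for orbits of vector fields in control theory (Sussmann, 1973). A similar principle, that a finite-dimensional description exists only if a certain Lie algebra is finite-dimensional, is known for interest rate models (Björk & Svensson, 2001). Our setting differs in that the working family may be nonsmooth, may change with $n$, and need only be approximately closed under some of the quantile maps. The auxiliary chain and the count in Lemma 1 deal with this. The prior in Theorem 4 was suggested by quasi-invariant measures on groups of diffeomorphisms (Shavgulidze, 1978).

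### 5·2. *Comparison of the two approaches, and what remains open*

Within the class studied here, the group assumed by Liu & Wu (1999) is necessary for marginal augmentation always to match noncentring. Allowing the working prior to depend on $\theta$, a case that Meng & van Dyk (1999) set aside, helps only in a revealing way. Under Conditions 1 and 2, Theorem 3 shows that a fast scheme of bounded dimension must have $\pi(\theta\mid\alpha)$ polynomially large somewhere. Noncentring is the extreme case $\alpha=\theta$.

The lower bounds concern data that are weakly informative about $\theta$. They do not apply when the posterior concentrates at rate $n^{-1/2}$. Nor do they cover maps that mix different units or are not monotone, or improper priors outside Scheme [G]. Without Condition 2 we have shown only that the rate stays away from zero. We have not determined the best exponent in Theorem 3, or whether fewer than order $\log n$ working parameters can suffice in Theorem 4.
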